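# Optimal accuracy problem for generalized logistic function with errors in both variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study how accurately the parameters $b,c$ of the generalized logistic function can be estimated from $n$ points with independent normal errors in both coordinates. The saturation level, the asymmetry coefficient $\gamma$ and the error variance are known. The parameters lie in a compact rectangle, and the unknown true abscissae are spread over a compact interval. We prove that the minimax error has order $n^{-1/2}$ if and only if $\gamma$ is rational. For almost every $\gamma$, including every irrational algebraic $\gamma$, it equals $n^{-1/2}\exp\big((\ln n)^{1/3+o(1)}\big)$. For a dense $G_\delta$ set of values of $\gamma$, no polynomial rate is attainable.*

**Key words:** *generalized logistic function, errors in variables, minimax estimation, Diophantine approximation*

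**AMS subject classifications:** 62J02, 62C20, 65D10, 32U05

## 1. Introduction

Nelder's growth equation $y'=cy\big(1-(y/A)^\gamma\big)$ (see [12]) is solved by the generalized logistic function

$$f(t;\theta)=\frac{A}{(1+be^{-c\gamma t})^{1/\gamma}},\qquad \theta=(b,c). \tag{1}$$

The saturation level $A>0$ and the asymmetry coefficient $\gamma>0$ are given, and $\theta$ is to be recovered from measurements $(t_i,f_i)$. If both coordinates contain errors, the standard model is

$$t_i=\tau_i+\delta_i,\qquad f_i=f(\tau_i;\theta)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2}$$

where the $\tau_i$ are unknown and the $\delta_i,\varepsilon_i$ are independent $N(0,\sigma^2)$ variables.

Such data are usually fitted by minimizing orthogonal distances to the curve. Marošević [10] proved that the least orthogonal absolute deviations fit of (1) exists for monotonic data with $0<f_i<A$, and noted the same for total least squares. For ordinary least squares see [8]. Existence does not tell us whether the fit is close to the true parameter. Indeed, for fixed $\sigma$, nonlinear orthogonal regression is in general inconsistent (see [5]).

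Consistent estimators for random $\tau_i$ and general response errors were given by Taupin [16] and by Butucea and Taupin [1]. The rate $n^{-1/2}$ is obtained in [1, Example 8] for $\gamma=1$ by clearing the denominator. For normal $\delta_i$ and weighted regression functions whose Fourier transforms decay only exponentially, the bound of [1] has the form $\exp(-\kappa\sqrt{\ln n})$. That paper asks whether $n^{-1/2}$ is attainable for all regression functions. In a related problem, Chen, Gu and Kwon [2] excluded polynomial rates for functions that are not real analytic. The function (1) is real analytic for every $\gamma$.

In this paper we consider the best accuracy that any method can achieve in model (2). We show that it depends on the arithmetic nature of $\gamma$, and we find it for rational $\gamma$ and for almost all $\gamma$.

The proof uses the link between entire functions and unbiased estimation found by Stefanski [15], and Le Cam's method for convex hypotheses (see [4]). The rational case is an extension of the device of [1]. A dependence on Diophantine approximation was found by Coman and Poletsky [3] for polynomial inequalities on the curve $(e^z,e^{\alpha z})$. The main new steps are matching estimates for entire functions that almost vanish on an arc of the graph of (1). They are proved in Sections 3 and 4.

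## 2. The estimation problem

Let $A,\gamma,\sigma>0$ be known, and let $\theta$ belong to a compact rectangle $\Theta\subset(0,\infty)^2$ with nonempty interior. Fix a compact interval $I$, disjoint nondegenerate compact intervals $I_1,I_2\subset I$, and $\beta\in(0,1/2)$. Let $\mathcal T_n$ be the set of $(\tau_1,\dots,\tau_n)\in I^n$ with at least $\beta n$ entries in each of $I_1,I_2$. The minimax error is

$$r_n(\gamma)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\ \tau\in\mathcal T_n}\mathbb E\,|\hat\theta-\theta|,$$

where the infimum is over all estimators.

For a probability measure $G$ on $I$, let $\nu_{\theta,G}$ be its image under $\tau\mapsto(\tau,f(\tau;\theta))$, with characteristic function $\hat\nu_{\theta,G}$. We fit the empirical characteristic function (see [6]): let $(\theta^*,G^*)$ be a measurable minimizer of

$$\mathcal Q(\theta,G)=\int_{\mathbb R^2}\Big|\frac1n\sum_{k=1}^n e^{i(\xi_1t_k+\xi_2f_k)}-e^{-\sigma^2|\xi|^2/2}\,\hat\nu_{\theta,G}(\xi)\Big|^2e^{-|\xi|^2}d\xi .$$

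By compactness and continuity, a minimizer exists for all data.

Write $\|s\|$ for the distance from $s$ to $\mathbb Z$. The number $\gamma$ is of *Roth type* if $\inf_{l\ge1}l^{1+\varepsilon}\|l\gamma\|>0$ for every $\varepsilon>0$. Almost all numbers [9] and all irrational algebraic numbers [14] are of Roth type. The property passes from $\gamma$ to $1/\gamma$.

**Theorem 1.** *Under the above assumptions, the following holds as $n\to\infty$.*

*(i) If $\gamma$ is rational, then $r_n(\gamma)\asymp n^{-1/2}$.*

*(ii) If $\gamma$ is irrational, then $\sqrt n\,r_n(\gamma)\to\infty$.*

*(iii) For all $\gamma$ in a dense $G_\delta$ subset of $(0,\infty)$, we have $\limsup n^\varepsilon r_n(\gamma)=\infty$ for every $\varepsilon>0$.*

*(iv) If $\gamma$ is of Roth type, then*

$$r_n(\gamma)=n^{-1/2}\exp\big((\ln n)^{1/3+o(1)}\big).$$

*The estimator $\theta^*$ attains the rates in (i) and (iv).*

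Below, $C$ and $\kappa$ denote large and small positive constants which may change from line to line. Put

$$a=1/\gamma,\qquad F(t)=(1+e^{-t})^{-a},\qquad s_\theta(\tau)=c\gamma\tau-\ln b,$$

so that $f(\tau;\theta)=AF(s_\theta(\tau))$. Let $J$ be a compact interval containing every $s_\theta(I)$. Fix an interior point $\theta_0\in\Theta$ and put $J_0=s_{\theta_0}(I)$. Two lemmas reduce the theorem to questions about entire functions of $z=(t,y)\in\mathbb C^2$.

**Lemma 1.** *There is $\varepsilon_1>0$ with the following property. Let $L\ge1$ and $1\le N\le\infty$. Suppose that for every $t_0\in J$ there is an entire $\Psi$ such that*

$$\begin{aligned}|\Psi(z)|&\le e^{L+\varepsilon_1|z|^2},&&z\in\mathbb C^2,\\ |\Psi(t,F(t))|&\le e^{-N},&&t\in J,\\ |\Psi(t_0,y)|&\ge e^{-L}|y-F(t_0)|,&&y\in F(J).\end{aligned}\tag{3}$$

*Then $\mathbb E|\theta^*-\theta|\le Ce^{6L}(n^{-1/2}+e^{-N})$ on $\Theta\times\mathcal T_n$.*

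**Proof.** Let $G$ be the empirical measure of the $\tau_i$. Put $\nu=\nu_{\theta,G}$, $\nu^*=\nu_{\theta^*,G^*}$, $\delta=|\theta^*-\theta|$ and

$$e_n^2=\int|\hat\nu-\hat\nu^*|^2e^{-(1+\sigma^2)|\xi|^2}d\xi .$$

Since $e_n^2\le4\mathcal Q(\theta,G)$ and $\mathbb E\mathcal Q(\theta,G)\le\pi/n$, we have $\mathbb Ee_n\le Cn^{-1/2}$.

Let $\varepsilon_0=1/(12+12\sigma^2)$. Suppose that $h$ is entire with $|h(z)|\le Be^{\varepsilon_0|z|^2}$. A shift of contour bounds the Fourier transform of $h(z)e^{-2\varepsilon_0(z_1^2+z_2^2)}$ by $CBe^{-|\xi|^2/(12\varepsilon_0)}$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\Big|\int h(z)e^{-2\varepsilon_0|z|^2}d(\nu-\nu^*)\Big|\le CBe_n. \tag{4}$$

Let $\rho=\kappa_1e^{-2L}$ with a small constant $\kappa_1$. Each of $I_1,I_2$ contains a point whose $\rho$-neighbourhood has $G$-measure at least $\kappa\rho$. As $s_\theta-s_{\theta^*}$ is affine, one of these two points, say $\tau'$, satisfies $|s_\theta(\tau')-s_{\theta^*}(\tau')|\ge\kappa\delta$. Take $\Psi$ for $t_0=s_{\theta^*}(\tau')$ and define

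$$\Psi_\theta(\tau,y)=\Psi(s_\theta(\tau),y/A),\qquad E=\Psi_{\theta^*}-\Psi_\theta .$$

If $\varepsilon_1$ is small, Cauchy's estimates give $|\Psi_{\theta^*}|\le Ce^{L+\varepsilon_0|z|^2/2}$ and $|E|\le C\delta e^{L+\varepsilon_0|z|^2/2}$. The function $h(z)=\Psi_{\theta^*}(z)\overline{E(\bar z)}$ is $O(\delta e^{L-N})$ on the support of $\nu^*$, and equals $|E|^2+O(\delta e^{L-N})$ on the support of $\nu$. By (4),

$$\int|E|^2d\nu\le C\delta e^{2L}(e_n+e^{-N}).$$

By (3), $|E(\tau',f(\tau';\theta))|\ge\kappa\delta e^{-L}-e^{-N}$. The function $\tau\mapsto E(\tau,f(\tau;\theta))$ has Lipschitz constant $C\delta e^L$ on $I$. So either $\delta\le Ce^{L-N}$, or this function has modulus at least $\kappa\delta e^{-L}$ within distance $\rho$ of $\tau'$. In the second case $\int|E|^2d\nu\ge\kappa\delta^2e^{-4L}$. In both cases $\delta\le Ce^{6L}(e_n+e^{-N})$. $\square$

Let $\mathcal F$ be the set of entire functions with $|\Psi(z)|\le e^{C_0(1+|z|^2)}$, and put

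$$\varrho(\delta)=\sup_{\Psi\in\mathcal F}\Big[\max_{t\in J_0,\ |y-F(t)|\le\delta}|\Psi(t,y)-\Psi(t,F(t))|-\kappa_0\int_{J_0}|\Psi(t,F(t))|\,dt\Big]. \tag{5}$$

**Lemma 2.** *There are positive $C_0,\kappa_0,\kappa,n_0$ such that, for $n\ge n_0$ and $0<\delta\le1$, the inequality $\varrho(\delta)\le1/(3\sqrt n)$ implies $r_n(\gamma)\ge\kappa\delta$.*

**Proof.** Choose $G_0$ with density bounded above and away from zero on $I$, and $\kappa_1\in(0,1/2)$, so that $(1-\kappa_1)G_0(I_j)>\beta$ for $j=1,2$. Choose $\theta_1\in\Theta$ with $|\theta_1-\theta_0|=\kappa\delta$ and $|f(\cdot;\theta_1)-f(\cdot;\theta_0)|\le A\delta$ on $I$. Let $g$ range over the functions with $|g|\le\kappa_1$ and $\int g\,dG_0=0$.

Let $P_g$ be the density of one observation when $\theta=\theta_0$ and $\tau$ has law $(1+g)G_0$. Let $P'$ be the density when $\theta=\theta_1$ and $\tau$ has law $G_0$. Duality for the distance to a weakly compact convex set in $L^2(P_0)$ gives

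$$\min_g\Big(\int\frac{(P'-P_g)^2}{P_0}\Big)^{1/2}=\sup_{\|h\|_{L^2(P_0)}\le1}\Big[\int(\Psi_1-\Psi_0)\,dG_0-\sup_g\int\Psi_0\,g\,dG_0\Big]. \tag{6}$$

Here $\Psi$ is the convolution of $h$ with the error density, and $\Psi_j(\tau)=\Psi(\tau,f(\tau;\theta_j))$.

Since $P_0(z)\ge\kappa e^{-3|z|^2/(4\sigma^2)}$ on $\mathbb R^2$, the Cauchy–Schwarz inequality shows that $\Psi$ is entire and $|\Psi(z)|\le Ce^{3|z|^2/\sigma^2}$. Subtract from $\Psi$ the constant $\int\Psi_0\,dG_0\in[-1,1]$, which does not change the bracket. Then take for $g$ the centred version of $\frac12\kappa_1\operatorname{sgn}\Psi_0$. This gives $\int\Psi_0g\,dG_0=\frac12\kappa_1\int|\Psi_0|\,dG_0$. After an affine change of variables, (6) is therefore at most $\varrho(\delta)$ for suitable $C_0,\kappa_0$.

As $P_g\ge P_0/2$, the minimizing $g$ satisfies $\int(\sqrt{P'}-\sqrt{P_g})^2\le2/(9n)$. The laws of $n$ independent observations are thus at total variation distance below $1/2$. Under one of them, a given estimator errs by at least $|\theta_1-\theta_0|/2$ with probability at least $1/4$. Under both, the abscissae belong to $\mathcal T_n$ with probability tending to $1$, uniformly in $g$. $\square$

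If $\gamma$ varies near a fixed value, we can move $\theta_0$ so that $s_{\theta_0}$ stays fixed. Then $J_0$ and the constants of Lemma 2 do not depend on $\gamma$.

**Proof of Theorem 1. Case (i).** Cauchy's estimates give $\varrho(\delta)\le C\delta$, so $r_n\ge\kappa n^{-1/2}$. If $\gamma=k/l$ with positive integers $k,l$, then

$$\Psi(t,y)=y^k(1+e^{-t})^l-1 \tag{7}$$

satisfies (3) with $N=\infty$ and a constant $L$. Lemma 1 gives the upper bound. $\square$

## 3. The interpolation problem

Let $Z=i\pi(2\mathbb Z+1)$. The function $F$ continues to the connected Riemann surface

$$S=\{p=(t,w)\in\mathbb C^2:\ e^w=1+e^{-t}\},\qquad F(p)=e^{-aw},$$

which covers $\mathbb C\setminus Z$. This is the class surface of the thrice punctured sphere, whose potential theory was studied in [11]. Put $\tilde w=w+t$, so that $e^{\tilde w}=1+e^t$. On the *principal branch*, $w$ is real for real $t$. For entire $\Psi$ we write $\psi(p)=\Psi(t,F(p))$.

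**Lemma 3.** *Let $\gamma$ be irrational. There are $C,\kappa>0$ with the following property. Let $K\ge C$ be the denominator of a convergent of $\gamma$, and let $N\ge CK^6$. If $\Psi\in\mathcal F$ and $|\Psi(t,F(t))|\le e^{-N}$ on $J_0$, then*

$$|\Psi(t,y)|\le e^{-\kappa K^2},\qquad t\in J_0,\ |y|\le3 .$$

**Proof. Step 1.** We show that

$$|\psi(p)|\le\exp(CK^2-\kappa N/K^4) \tag{8}$$

whenever $-\ln4\le\operatorname{Re}t\le-\ln2$ and $\operatorname{Im}t,\ \operatorname{Im}w=O(K)$.

The function $F$ is bounded where $\operatorname{dist}(t,Z)\ge1/4$. On the part of this set where $|t|=O(K)$, the function $U=CK^2-\ln|\psi|$ is nonnegative and superharmonic. It is at least $N$ on the principal branch over $J_0$. We transport this bound in two ways.

A *short move* takes place in a domain of fixed shape. By the two-constants theorem, a bound $U\ge m$ on a fixed segment or disc gives $U\ge\kappa m$ on a fixed compact subset.

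A *long move* takes place within one of the half-planes $|\operatorname{Re}t|>1/4$. Suppose that $\operatorname{Re}t_1=\operatorname{Re}t_2=\pm1$, that $t_1,t_2=O(K)$, and that $U\ge m$ for $|t-t_1|\le1/8$. We claim that $U\ge\kappa m/K^2$ for $|t-t_2|\le1/8$.

Take discs $D_1,D_2$ of radius $\rho\asymp K$, $\rho\ge4|t_1-t_2|+4$, lying in the half-plane and tangent to its boundary at the heights of $t_1,t_2$. The Green function of $D_1$ with pole $t_1$ is at most $C$ on $|t-t_1|=1/8$, and at least $\kappa/\rho$ on the concentric disc $\frac12D_1$. Hence $U\ge\kappa m/\rho$ on $\frac12D_1\supset\frac14D_2$. Comparison with the radial harmonic function on $D_2\setminus\frac14D_2$ proves the claim.

Over the right half-plane, $S$ consists of the sheets $w=\operatorname{Log}(1+e^{-t})+2\pi il$. Over the left half-plane it consists of the sheets $\tilde w=\operatorname{Log}(1+e^t)+2\pi il'$. Near $t=2\pi ik$, the right sheet $l$ is joined to the left sheet $l+k$.

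Let $p$ lie on the left sheet $l'$, with $|\operatorname{Im}t-2\pi k|\le\pi$. Put $l=l'-k=O(K)$. From $J_0$, enter the left sheet $0$ and move to height $-2\pi l$. Cross to the right sheet $l$, move to height $2\pi k$, and cross to $p$. This route uses two long moves and three short ones, which proves (8).

**Step 2.** Fix $y$ with $|y|=3^{-a}$. Write $y=e^{-aw_0}$ with $\operatorname{Re}w_0=\ln3$ and $0\le\operatorname{Im}w_0<2\pi\gamma$. For $0\le j<K$ put $w_j=w_0+2\pi i\gamma j$, and choose $\zeta_j$ with

$$e^{-\zeta_j}=e^{w_j}-1,\qquad|\operatorname{Im}\zeta_j|\le\pi .$$

Then $-\ln4\le\operatorname{Re}\zeta_j\le-\ln2$. The points $(\zeta_j+2\pi ik,w_j)$ lie on $S$, and $F=y$ at each of them. By (8) and the assumption on $N$,

$$|\Psi(\zeta_j+2\pi ik,y)|\le e^{-K^2},\qquad|k|\le K. \tag{9}$$

Let $\Pi(s)=\prod_j2\sinh\frac{s-\zeta_j}2$. Its zeros are the points $\zeta=\zeta_j+2\pi ik$. For $1\le l<K$ we have $\|l\gamma\|>1/(2K)$ (see [9]). So for $j\ne j'$,

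$$\Big|2\sinh\frac{\zeta_j-\zeta_{j'}}2\Big|\ge\frac34\,|e^{2\pi i\gamma(j-j')}-1|\ge\frac1K ,$$

and hence $|\Pi'(\zeta)|\ge K^{-K}$.

The function $h(s)=\Psi(s,y)e^{2C_0s^2}$ satisfies

$$|h(s)|\le C\exp\big(3C_0(\operatorname{Re}s)^2-C_0(\operatorname{Im}s)^2\big).$$

Let $\Gamma$ be the oriented boundary of the strip $|\operatorname{Re}s|<r=K/(12C_0)$. The residue theorem gives, for $t\in J_0$,

$$h(t)=\sum_\zeta\frac{h(\zeta)}{\Pi'(\zeta)}\,\frac{\Pi(t)}{t-\zeta}+\frac{\Pi(t)}{2\pi i}\int_\Gamma\frac{h(s)\,ds}{\Pi(s)(s-t)} .$$

Both $|\Pi(t)|$ and $|\Pi(t)/(t-\zeta)|$ are at most $e^{CK}$. On $\Gamma$ we have $|\Pi|\ge e^{Kr/2-2K}$, and $3C_0r^2-Kr/2=-K^2/(48C_0)$. Thus the integral term is at most $e^{-\kappa K^2}$. So is the sum, by (9) for $|k|\le K$ and by the decay of $h$ for $|k|>K$.

This proves the bound for $|y|=3^{-a}$. The maximum principle and the three circles theorem, with $|\Psi|\le C$ on $|y|=4$, extend it to $|y|\le3$. $\square$

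**Proof of Theorem 1. Case (ii).** Let $K_n$ be the largest denominator of a convergent of $\gamma$ not exceeding $\kappa_1(\ln n)^{1/6}$, where $\kappa_1$ is small. With $\kappa$ from Lemma 3, put $\delta=e^{\kappa K_n^2}/(3\sqrt n)$. For large $n$ we have $\delta\le n^{-1/3}$.

Suppose that the bracket in (5) is positive. Then $\int_{J_0}|\psi|\le C\delta$. Since $\psi'$ is bounded on $J_0$, we get $|\psi|\le C\sqrt\delta\le n^{-1/7}$ there. Lemma 3 applies with $N=\frac17\ln n$, and Cauchy's estimate bounds the bracket by $\delta e^{-\kappa K_n^2}=1/(3\sqrt n)$. By Lemma 2,

$$r_n(\gamma)\ge\kappa\,n^{-1/2}e^{\kappa K_n^2}. \tag{10}$$

Finally, $K_n\to\infty$. $\square$

Near a rational value of $\gamma$ the loss is much greater.

**Lemma 4.** *Let $a_0>0$ be rational and let $M$ be a positive integer. If $\eta=|a-a_0|$ is positive and small enough, then $\varrho(\eta^2)\le\eta^M$.*

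**Proof.** Otherwise there are a sequence $a\to a_0$ and functions $\Psi\in\mathcal F$ for which the bracket in (5), with $\delta=\eta^2$, exceeds $\eta^M$. Expand

$$\Psi(t,e^{-a_0w+s})=\sum_{j\ge0}\Psi_j(p)s^j .$$

Choose a positive integer $h$ with $ha_0\in\mathbb Z$. The functions $\Psi_j$ are invariant under $w\mapsto w+2\pi ih$. Put

$$U(t)=\max\{\eta^j|\Psi_j(p)|:\ j\le M,\ p\text{ lies over }t\},\qquad B=\max_{J_0}U .$$

Then $\ln U$ is subharmonic on $\mathbb C\setminus Z$, and bounded above on compact sets uniformly along the sequence.

In (5), the value $F(t)$ corresponds to $s=(a_0-a)w$, and passing to $y$ changes $s$ by $O(\eta^2)$. So the maximum in (5) is at most $C\eta B+C\eta^{M+2}$. It follows that

$$B\ge\kappa\eta^{M-1},\qquad\int_{J_0}|\psi|\le C\eta B. \tag{11}$$

In particular, on compact subsets of $S$,

$$\psi(p)=\sum_{j\le M}\Psi_j(p)(a_0-a)^jw^j+O(\eta^2B). \tag{12}$$

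By (11), the subharmonic functions $V=\ln U/\ln(1/\eta)$ do not tend to $-\infty$ locally uniformly. By [7, Theorem 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$, and $\limsup\max_XV\le\max_Xv$ for compact $X$. Since $v\le0$, it extends across $Z$ and is constant by Liouville's theorem.

Moreover, $\max_{J_0}V\to v$. Otherwise the two-constants theorem would keep a subsequence a fixed amount below $v$ on a disc. Hence $U\le B\eta^{-o(1)}$ on compact sets, and by (12) the same holds for $|\psi|$.

Cauchy's estimate and (11) now give $|\psi|\le B\eta^{1/3}$ on the principal branch over $J_0$. By the two-constants theorem on $S$, each compact subset of $S$ admits an $\varepsilon\in(0,1)$ such that eventually $|\psi|\le B\eta^\varepsilon$ on it.

Apply this to the branches $w+2\pi i(l+hk)$ over $J_0$, with $0\le l<h$ and $0\le k\le M$. For fixed $t$ and $l$, (12) is a Vandermonde system for the numbers $\Psi_j(p)(a_0-a)^j$, and its inverse is bounded. Thus $B\le CB\eta^\varepsilon$, a contradiction. $\square$

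**Proof of Theorem 1. Case (iii).** Fix $M$ and a rational $a_0$, and take $n=\lfloor\eta^{-2M}/9\rfloor$. For small $\eta>0$ we have $n\ge M$, and Lemmas 2 and 4 give $r_n(\gamma)\ge\kappa\eta^2\ge n^{-2/M}$. Let $O_M$ be the union of the resulting punctured neighbourhoods of all positive rational values of $\gamma$. It is open and dense. By Baire's theorem, $\bigcap_MO_M$ is a set with the required property. $\square$

## 4. The extension problem

Let $\gamma$ be of Roth type. We construct functions satisfying (3) with $L=N^{1/3+o(1)}$. We first build a plurisubharmonic weight which is very negative near the real curve and near only a few of its other branches. We then extend a polynomial from the line $t=t_0$.

Throughout this section $N$ is large. We write $X\lesssim X'$ if, for every $\varepsilon>0$ and all $N\ge N_0(\varepsilon)$, the inequality $X\le N^\varepsilon X'$ holds uniformly in all other variables. Gradients and Laplacians are taken with respect to $t$. Put

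$$x=\operatorname{Re}t,\qquad\langle x\rangle=\sqrt{1+x^2},\qquad u=\operatorname{Re}w,\qquad\tilde u=\operatorname{Re}\tilde w=u+x,$$

$$j=|dw/dt|=e^{-\tilde u},\qquad\tilde j=|d\tilde w/dt|=e^{-u},\qquad\mu=\begin{cases}\langle x\rangle^{-2},&|x|>1,\\ e^{-2u},&|x|\le1.\end{cases}$$

These quantities, like $|F|=e^{-au}$, depend only on $t$. We have $\min(u,\tilde u)\le\ln2$. Also $|u|\le1$ for $x\ge1$, and $|\tilde u|\le1$ for $x\le-1$. Further, let

$$K=N^{1/6},\qquad R=3\gamma\ln N,\qquad\eta=\Big(\frac1K+\frac1{1+e^{2x}}\Big)^{1/4},$$

$$H=\frac{R^2K}\eta,\qquad q=K^2\eta^4\langle x\rangle\Big(1+\frac{|F|^2}{N^2}\Big).$$

The first two derivatives of $\ln\eta$ are bounded by $C\min(1,Ke^{-2|x|})\lesssim\langle x\rangle^{-2}$. Also $j^2\min(1,|F|^2)\le C\mu$. Therefore

$$|\nabla\ln\eta|^2+|\Delta\ln\eta|+|\nabla\ln q|^2+|\Delta q|/q\lesssim\mu. \tag{13}$$

Call a point $p\in S$ *active* if

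$$\min(|\operatorname{Im}w|,|\operatorname{Im}\tilde w|)<H,\qquad|x|<N^2,\qquad|F|<N^2 .$$

**Lemma 5.** *There is a smooth function $d\ge0$ on $S$ which vanishes near every inactive point, is at least $8N$ on the principal branch where $\operatorname{dist}(t,J)\le1$, and satisfies*

$$d\lesssim N,\qquad|\nabla d|^2\lesssim(d+1)^2\mu,\qquad\Delta d\lesssim\min(q,d+1)\,\mu. \tag{14}$$

The last inequality is only an upper bound for $\Delta d$.

**Proof.** We work where $u>-R$, that is, where $|F|<N^3$. There $u,\tilde u>-1/\alpha$, with $\alpha=1/(R+1)$. Define

$$\zeta=w+\frac{31}\alpha,\qquad\tilde\zeta=\tilde w+\frac{31}\alpha,\qquad P=\operatorname{Re}\frac1\zeta\cdot\operatorname{Re}\frac1{\tilde\zeta},$$

$$B=7-e^{-\alpha u}-e^{-\alpha\tilde u},\qquad D=BP.$$

Then $1\le B\le7$, $\operatorname{Re}\zeta,\operatorname{Re}\tilde\zeta\ge30/\alpha$, and $0<D\le1$.

Let us show that $D$ is superharmonic. We have $\Delta B=-\alpha^2E$, where $E=e^{-\alpha u}j^2+e^{-\alpha\tilde u}\tilde j^2$. For $x\ge0$,

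$$\frac{j\tilde j}{e^{-\alpha\tilde u}\tilde j^2}=e^{\alpha u-(1-\alpha)x}\le2 .$$

By symmetry, $j\tilde j\le2E$ for all $x$. Hence $|\nabla B|(j+\tilde j)\le\alpha(E+2e\,j\tilde j)\le12\alpha E$. The two factors of $P$ are harmonic, and their logarithmic gradients have lengths $j/\operatorname{Re}\zeta$ and $\tilde j/\operatorname{Re}\tilde\zeta$. So

$$|\nabla P|\le\frac\alpha{30}(j+\tilde j)P,\qquad\Delta P\le\frac{4\alpha^2}{900}EP,$$

$$\Delta D\le\alpha^2EP\Big(-1+\frac{24}{30}+\frac{28}{900}\Big)<0 .$$

We also have

$$|\nabla\ln D|^2\le C\mu,\qquad D\le\frac{CR^2\langle x\rangle}{\min(|\operatorname{Im}w|,|\operatorname{Im}\tilde w|)^4}. \tag{15}$$

For the first bound with $x\ge1$, use $j\le Ce^{-x}$, $\tilde j\le C$, $\operatorname{Re}\tilde\zeta\ge x$ and $\alpha e^{-\alpha x}\le1/x$. The case $x\le-1$ is symmetric, and $j,\tilde j\le C\sqrt\mu$ for $|x|\le1$. The second bound follows from $\operatorname{Re}\zeta\cdot\operatorname{Re}\tilde\zeta\le CR^2\langle x\rangle$.

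Now we cut off a multiple of $D$ at the level $q$. With $M=\lceil2\ln N\rceil$, put

$$s=\frac{NR^3D}q,\qquad g(s)=\frac{s^{M+1}}{1+s^M},\qquad d_0=q\,g(s).$$

Differentiation gives $g'\ge0$ and $|g-sg'|+s^2|g''|\le CM^2\min(g,1)$. It also gives

$$\nabla d_0=qsg'\,\nabla\ln D+(g-sg')\nabla q,$$

$$\Delta d_0=g'NR^3\Delta D+(g-sg')\Delta q+qs^2g''|\nabla\ln s|^2 .$$

By (13), (15) and $\Delta D<0$, we get $|\nabla d_0|^2\lesssim d_0^2\mu$ and $\Delta d_0\lesssim\min(q,d_0)\mu$. Clearly $d_0\le NR^3$.

Let $d=\chi_0(d_0)$, where $\chi_0$ is smooth and convex, $\chi_0=0$ on $[0,1]$, and $\chi_0(r)=r-2$ for $r\ge3$. Since $q\ge1$, (14) follows.

At an inactive point we have $s\le1/e$. Indeed, if the first condition for activity fails, then $s\le CR^{-3}$ by (15). If one of the other two fails, then $q\ge N^2$. Hence $d_0\le NR^3e^{-M}<1$, and $d$ vanishes nearby. In particular, $d$ extends by zero to all of $S$.

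On the principal branch near $J$ we have $D\ge\kappa R^{-2}$ and $q\le CK^2$. So $s\ge1$ and $d\ge\kappa NR-2\ge8N$. $\square$

Let $\Omega=\{(t,y)\in\mathbb C^2:|y|<N\}$. For $p$ over $t$ put $Y=Y_p=ye^{aw}$, and define

$$T(t,y)=\sum_{p\text{ over }t}\ln\frac{|Y_p-1|^2+\eta^2e^{-d(p)}}{|Y_p-1|^2+\eta^2}. \tag{16}$$

All terms are nonpositive, and only active points contribute. Thus $T$ vanishes for $t$ near $Z$ and is smooth on $\Omega$.

To compensate the negative curvature of $T$ we use

$$\Lambda=K\big(W(x)+\chi_1(u)\big)+K^2\chi_2(\ln|y|)+K\ln(1+|y|^2e^{2au}).$$

Here $W''=1/\langle x\rangle$ and $W(0)=W'(0)=0$. The functions $\chi_1,\chi_2$ are smooth, convex, nondecreasing, constant near $-\infty$ and zero at $0$. They have slopes at most $C\ln N$, and satisfy $\chi_1''\ge1$ on $[-R,2]$ and $\chi_2''(s)\ge1/\langle s\rangle$ on $[-N^3,N^3]$. Since $u=\ln|1+e^{-t}|$ is subharmonic on $\mathbb C$, the function $\Lambda$ is plurisubharmonic.

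**Lemma 6.** *For fixed $\varepsilon>0$ and large $N$, the function $\varphi=T+N^\varepsilon\Lambda$ is plurisubharmonic on $\Omega$.*

**Proof.** It suffices to work where $u>-R$. Fix a vector $(v_t,v_y)$, and let $\partial=v_t\,\partial/\partial t+v_y\,\partial/\partial y$, $\mathcal L=\partial\bar\partial$ and $m=\mu|v_t|^2$. The numbers $|Y_p|$ and $|\partial Y_p|$ are the same for all $p$ over $t$. Put

$$\omega_1=K\langle x\rangle m,\qquad\omega_2=\frac{K^2|v_y/y|^2}{\langle\ln|y|\rangle},\qquad\omega_3=\frac{K|\partial Y|^2}{(1+|Y|^2)^2},$$

with $\omega_2=0$ if $|\ln|y||>N^3$. By construction, $\mathcal L\Lambda\ge\kappa(\omega_1+\omega_2+\omega_3)$. So we have to prove

$$-\mathcal LT\lesssim\omega_1+\omega_2+\omega_3. \tag{17}$$

For a smooth real function $\delta(t)$, put $Q=|Y-1|^2+e^{-\delta}$ and $\lambda=e^{-\delta}/Q$. Direct differentiation gives

$$\mathcal L\ln Q=\lambda\Big(-\mathcal L\delta+\frac{|\partial Y+(Y-1)\partial\delta|^2}Q\Big). \tag{18}$$

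The active points over $t$ form at most two groups, each of at most $H$ consecutive branches $w+2\pi il$. As $a$ is of Roth type, the arguments of the $Y_p$ in one group are separated by $\gtrsim1/H$.

**The denominators in (16).** Put $\lambda_0=\eta^2/(|Y-1|^2+\eta^2)$. By (13) and (18),

$$\mathcal L\ln(|Y-1|^2+\eta^2)\lesssim\lambda_0m+\lambda_0^2\eta^{-2}|\partial Y|^2. \tag{19}$$

If $1/2\le|Y|\le2$, the separation gives $\sum\lambda_0\lesssim1+\eta H$, where the sum is over active points. Otherwise $\lambda_0\le C\eta^2/(1+|Y|^2)$. In both cases

$$\sum\lambda_0\lesssim K. \tag{20}$$

Hence the first terms in (19) add up to $\lesssim\omega_1$.

If $|Y|\notin[1/2,2]$, the second terms add up to $\lesssim\omega_3$. If $|Y|\in[1/2,2]$, they add up to $\lesssim K\eta^{-2}|\partial Y|^2$. For $x\le1$ this is $\lesssim\omega_3$, since $\eta\ge\kappa$. For $x>1$ we have $|y|\asymp1$ and

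$$|\partial Y|^2\le C(|v_y|^2+e^{-2x}|v_t|^2),\qquad\eta^{-2}\le\min(K^{1/2},2e^x),$$

so it is $\lesssim\omega_1+\omega_2$.

**The numerators in (16).** We use (18) with $\delta=d-2\ln\eta$.

*Subcase $Q\ge N^{-10}$.* By (13) and (14), $-\mathcal L\ln Q\lesssim\lambda(d+1)m$. We have $\lambda\le\lambda_0$, and also $\lambda/\lambda_0\le e^{-d}(1+\eta^2N^{10})$. Use the first bound for $d\le30\ln N$ and the second for larger $d$. This gives $\lambda(d+1)\lesssim\lambda_0$. By (20), these terms add up to $\lesssim\omega_1$.

*Subcase $Q<N^{-10}$.* Here $|Y-1|<N^{-5}$, which by the separation happens for at most two active points. In (18), replace $1/Q$ by the smaller number $N^2$. Since $|\partial\delta|^2\lesssim N^2m$ and $\mathcal L\delta\lesssim qm$, we obtain

$$\mathcal L\ln Q\ge\lambda\Big(\tfrac12N^2|\partial Y|^2-N^{o(1)}qm\Big). \tag{21}$$

Now $|F|\le2N$ and $\ln|y|=-au+O(1)$, so $|\ln|y||\le N^3$. Consequently

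$$qm\lesssim\omega_1+\frac{K^2\langle x\rangle m}{1+e^{2x}}\lesssim\omega_1+\frac{K^2j^2|v_t|^2}{\langle\ln|y|\rangle}.$$

The last inequality is checked in three regions:

- for $x<-1$, we have $j\asymp1$ and $\langle\ln|y|\rangle\le C\langle x\rangle$;
- for $|x|\le1$, we have $j^2\asymp\mu$ and $\langle\ln|y|\rangle\lesssim1$;
- for $x>1$, we have $j\asymp e^{-x}$ and $|y|\asymp1$.

As $\partial Y/Y=v_y/y+a\,(dw/dt)\,v_t$, it follows that $qm\lesssim\omega_1+\omega_2+K^2|\partial Y|^2$. The last summand is absorbed by the positive term in (21). Since $\lambda\le1$, we get $-\mathcal L\ln Q\lesssim\omega_1+\omega_2$. This proves (17). $\square$

We use the Ohsawa–Takegoshi theorem [13] in the following form. Let $\Omega\subset\mathbb C^2$ be pseudoconvex, let $\phi$ be plurisubharmonic on $\Omega$, and let $\Pi$ be holomorphic on $\Omega_0=\Omega\cap\{t=t_0\}$. If the right side below is finite, then $\Pi$ has a holomorphic extension $\Phi$ to $\Omega$ with

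$$\int_\Omega\frac{|\Phi|^2e^{-\phi}}{(1+|t-t_0|^2)^2}\le C\int_{\Omega_0}|\Pi|^2e^{-\phi}, \tag{22}$$

where $C$ is an absolute constant.

**Proof of Theorem 1. Case (iv).** Consecutive denominators $K'<K''$ of convergents of $\gamma$ satisfy $K''<1/\|K'\gamma\|\le(K')^{1+o(1)}$. Thus $K_n=(\ln n)^{1/6-o(1)}$, and (10) gives the lower bound.

For the upper bound fix $\varepsilon\in(0,1/10)$ and $t_0\in J$, and put $L_1=N^{3\varepsilon}K^2=o(N)$. On $\Omega$ we have $T\le0$ and $\Lambda\lesssim K^2+K|x|\ln(2+|x|)$. Therefore

$$\varphi\le N^\varepsilon\Lambda\le L_1+\varepsilon_1x^2/4. \tag{23}$$

On the line $t=t_0$ we have $\eta\asymp1$ and $H\lesssim K$. Put $h=\lceil N^{2\varepsilon}K^2\rceil$ and

$$\Pi(y)=y^h\prod_{|l|\le H}(1-Y_l),\qquad Y_l=\frac{ye^{2\pi ial}}{F(t_0)} .$$

All active branches over $t_0$ occur in this product. Hence, on this line,

$$T\ge\sum_{|l|\le H}\big(2\ln|1-Y_l|-C\ln N\big),\qquad N^\varepsilon\Lambda\ge-h\ln^+(1/|y|).$$

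It follows that $|\Pi|^2e^{-3\varphi/2}\le N^{Ch}\prod_l|1-Y_l|^{-1}$. By the separation of the arguments, at most one of the numbers $|1-Y_l|$ is below $1/N$ at any point. The singularities are integrable, so the integral over $|y|<N$ is at most $N^{Ch}$.

By Lemma 6 we may apply (22) with $\phi=3\varphi/2$. We obtain an extension $\Phi$ for which the left side of (22) is at most $e^{L_1}$. By (23) and the mean value inequality on unit bidiscs,

$$|\Phi(t,y)|\le e^{2L_1+\varepsilon_1|t|^2},\qquad|y|\le N/2. \tag{24}$$

Next let $t_1\in J$ and $\rho=e^{-4N}$. Use the coordinates $(t,Y)$, where $y=YF(t)$ on the principal branch. On the bidisc $|t-t_1|<1$, $|Y-1|<\rho$, Lemma 5 gives $e^{-d}\le\rho^2$. Hence $T\le2\ln\rho+C$ and $e^{-3\varphi/2}\ge\kappa\rho^{-3}e^{-3L_1/2}$ there. The mean value inequality on this bidisc gives

$$|\Phi(t_1,F(t_1))|^2\le C\rho^{-2}\rho^3e^{5L_1/2}\le\tfrac14e^{-2N}. \tag{25}$$

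Let $\Psi$ be the Taylor polynomial of $\Phi$ in $y$ of degree $\lfloor N\rfloor$. It is entire on $\mathbb C^2$. By (24), the coefficient of $y^k$ in $\Phi$ has modulus at most $(2/N)^ke^{2L_1+\varepsilon_1|t|^2}$. Since $k!\le N^k$ for $k\le N$,

$$|\Psi(t,y)|\le e^{2L_1+\varepsilon_1|t|^2+2|y|}.$$

Also $|\Psi-\Phi|\le\frac12e^{-N}$ for $t\in J$, $|y|\le1$. With (25), this gives the first two conditions in (3) for $L=3L_1$.

Finally, $\Psi(t_0,\cdot)=\Pi$, because $\deg\Pi\le N$. For $y\in F(J)$ and $0<|l|\le H$ we have $|1-Y_l|\ge\kappa\|la\|\ge1/N$. Thus

$$|\Pi(y)|\ge\kappa^hN^{-2H}|y-F(t_0)|\ge e^{-L}|y-F(t_0)|,$$

which is the third condition.

Lemma 1 with $N=\ln n$ now gives

$$\mathbb E|\theta^*-\theta|\le Cn^{-1/2}\exp\big(18(\ln n)^{1/3+3\varepsilon}\big).$$

Since $\varepsilon$ is arbitrary, the proof is complete. $\square$

The same dichotomy decides whether an exactly unbiased estimating equation exists.

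**Corollary 1.** *Let $\theta=\theta_0$ in model (2). The number $\gamma$ is rational if and only if there is a measurable function $h$ on $\mathbb R^2$, not almost everywhere zero, with $|h(z)|\le Ce^{C|z|}$ and $\mathbb E\,h(t_i,f_i)=0$ for every $\tau_i\in I$.*

**Proof.** For rational $\gamma$, the function (7) is a linear combination of products of a power of $y$ and an exponential in $t$. Hermite polynomials and rescaled exponentials estimate these without bias, which gives $h$.

For irrational $\gamma$, the convolution of such an $h$ with the error density gives, as in Lemma 2, a multiple of some $\Psi\in\mathcal F$ vanishing on the curve over $J_0$. Lemma 3 with $K\to\infty$ shows that $\Psi\equiv0$. By completeness of the normal location family, $h=0$ almost everywhere. $\square$

**Remark 1.** *The lower bounds apply to least orthogonal absolute deviations, to total least squares, and to every correction of them. They were proved with independent random abscissae whose densities are bounded above and away from zero on $I$. Thus the question of [1] has a negative answer for the function (1) with irrational $\gamma$, if $\sqrt n$-consistency is required uniformly over $\theta$ and such densities. For irrational $\gamma$ not of Roth type, we have proved only lower bounds.*
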